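# On the Sharp Minimax Risk of Lipschitz Fairness Trade-Offs over Finite Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalisation bounds for fairness-penalised objectives say how many samples suffice, but not how many are needed. We determine the minimax excess risk for every Lipschitz function of category-level losses, convex or not. Predictions take finitely many values, the category–label proportions are known, the learner may return any randomised predictor, and the worst case is taken over classes of $N$ hypotheses.

With $n$ samples, the risk equals $\rho(\log N/n)$ up to a remainder $O(\log n/\sqrt n)$. The constant in the remainder depends on the objective and the proportions, but not on $N$. The function $\rho$ is the value of a single-letter optimisation under a conditional mutual information constraint. One training procedure, followed by post-processing, attains this risk for all such objectives at once, and its guarantee extends to infinite classes in PAC-Bayes form.

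We also find the leading term of $\rho$ near zero for smooth objectives. For pairwise demographic parity and equalized odds penalties, with labels balanced in each category, we obtain this term explicitly. It gives the exact factor by which fairness multiplies the sample size when $\log^2 n\ll\log N\ll n$.

## 1 Introduction

A common way to debias a model is to minimise a statistical loss plus a penalty on the disparities between categories. Anonymous (n.d.) studies how such objectives generalise. That paper bounds the excess risk of the empirical minimiser using category-level Rademacher complexities and an imbalance index $Z_S$, and it proves a central limit theorem for a fixed classifier. Both results suggest that small categories make fairness expensive. Neither tells us how much of the expense belongs to the problem and how much to the algorithm or its analysis.

Related upper bounds are due to Woodworth et al. (2017), Agarwal et al. (2018) and Donini et al. (2018). Hou & Zhang (2024) study minimax rates under fairness constraints, including the cost of not observing the protected attribute. The closest algorithmic work concerns omnipredictors (Gopalan et al., 2022), which are forecasters that can be post-processed for many objectives. Hu et al. (2023) extend them to constraints and to Lipschitz combinations of losses. Okoroafor et al. (2025) and Noarov & Roth (2026) obtain near-optimal rates for families of ordinary losses.

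To our knowledge, these results leave at least a constant factor undetermined. Finer results exist without a fairness penalty: the sharp constant for prediction with expert advice (Cesa-Bianchi et al., 1997), exact lower bounds for VC classes (Kontorovich & Pinelis, 2019), and the optimal order at every noise level (Mathiasen et al., 2026). We identify the minimax risk itself, for arbitrary Lipschitz trade-offs.

**Contributions.** All results concern the setting of Section 2: finitely many prediction values, known proportions, Lipschitz objectives and randomised predictors.

- First, we introduce a function $\rho$ and give a learner whose excess risk is at most $\rho(\mathrm{KL}/n)$ plus a remainder independent of the class (Theorem 1). Its training stage does not use the penalty or its weight.
- Second, we prove that no learner does better, beyond such a remainder, on the worst class of size $N$ (Theorem 2).
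- Third, for balanced labels and pairwise penalties, we compute the first-order price of fairness in samples (Theorem 3). It grows quadratically in the penalty weight if the predictor cannot see the protected attribute. If it can, the price is 1 for demographic parity, and it saturates at the inverse proportion of the smallest category for equalized odds.
- Last, for smooth objectives, we identify the part of the limiting variance of Anonymous (n.d.) that governs optimal learning (Theorem 4).

## 2 Fairness metrics and loss functions

### 2.1 Set-up and definitions

An observation consists of features $x\in\mathcal X$, a category $s\in\{1,\dots,C\}$ and a label $y\in\{-1,+1\}$. We call $a=(s,y)$ a *cell*. The cell probabilities $p_a>0$ are fixed and known, and $p_{\min}$ is the smallest. The distribution $D$ of $(x,a)$ is otherwise arbitrary. The learner receives $n\ge3$ independent observations. Logarithms are natural.

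Predictions lie in a finite set $\mathcal U$, and hypotheses are maps $h:\mathcal X\to\mathcal U$. A *predictor* is a probability kernel $q(\cdot\mid x,\sigma(a))$ on $\mathcal U$. In the *blind* setting $\sigma$ is constant, and in the *aware* setting $\sigma(s,y)=s$. Cells are observed during training in both settings.

**Definition 1.** Fix $d\ge 2C$ losses $\ell_j:\mathcal U\to[0,1]$, each attached to a cell $a(j)$. The *loss vector* $\mathbf L_D(q)\in[0,1]^d$ has coordinates $\mathbb E[\ell_j(\hat u)\mid a=a(j)]$, where $\hat u$ is drawn from $q$. A *trade-off* is an objective
$$\mathcal L_D(q)=\Psi(\mathbf L_D(q)),$$
where $\Psi:[0,1]^d\to\mathbb R$ is $K$-Lipschitz for the supremum norm.

**Remark 1.** The objective $L^0+\lambda\phi(\mathbf L^\pm)$ of Anonymous (n.d.) has this form when $\phi$ is Lipschitz and the losses depend only on the prediction and the cell. Attach two losses to each cell, so that $d=4C$, and write $L^0=\sum_a p_aL^0_a$. We assume neither convexity nor monotonicity of $\Psi$.

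**Definition 2.** The *minimax excess risk* is
$$\mathcal R_n(N)=\sup_{\mathcal X,\ |\mathcal H|\le N}\ \inf_{\hat q}\ \sup_D\ \mathbb E\Big[\mathcal L_D(\hat q)-\min_{h\in\mathcal H}\mathcal L_D(h)\Big].$$
The infimum is over all learners, and $D$ ranges over distributions with cell probabilities $p$.

### 2.2 Pairwise fairness penalties

Our main examples have $\mathcal U=\{-1,+1\}$ and loss vector $\theta_{s,y}=\mathbb P(\hat u=1\mid s,y)$. For $z\in\mathbb R^C$ put
$$G(z)=\sum_{s<s'}|z_s-z_{s'}|=\max_{c\in\mathcal P}\langle c,z\rangle ,$$
where $\mathcal P$ is the convex hull of the permutations of $(1-C,3-C,\dots,C-1)$. The second equality follows by sorting $z$. The polytope $\mathcal P$ is symmetric about $0$, and the coordinates of its points sum to $0$.

The demographic parity and equalized odds penalties are
$$\phi_{\rm DP}(\theta)=G\Big(\frac{\theta_{\cdot,+}+\theta_{\cdot,-}}2\Big),\qquad \phi_{\rm EO}(\theta)=G(\theta_{\cdot,+})+G(\theta_{\cdot,-}).$$
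The latter is penalty (2) of Anonymous (n.d.), with each pair counted once.

## 3 Learning fairness trade-offs

### 3.1 The learning curve

Let $A$ be a random cell with law $p$. A *summary* is a finitely valued random variable $V$, jointly distributed with $A$, such that $\sigma(A)$ is a function of $V$. For a $\mathcal U$-valued random variable $U$, let $\mathbf L(U)$ have coordinates $\mathbb E[\ell_j(U)\mid A=a(j)]$. The loss vectors reachable by post-processing $V$ form the polytope
$$\mathcal Z(V)=\{\mathbf L(U'):\ U'\text{ is independent of }A\text{ given }V\}.$$

**Definition 3.** The *gap* of $(A,V,U)$ is $\min_{\mathcal Z(V)}\Psi-\Psi(\mathbf L(U))$. The *learning curve* is
$$\rho(\alpha)=\sup\Big\{\min_{z\in\mathcal Z(V)}\Psi(z)-\Psi(\mathbf L(U))\ :\ V\text{ a summary},\ \ I(A;U\mid V)\le\alpha\Big\}.\tag{1}$$

One can read $V$ as what the learner finds out about an individual, and $U$ as the prediction of the best hypothesis. That prediction carries at most $\alpha$ further nats about the individual's cell. The constraint is familiar from conditional rate-distortion theory (Gray, 1972). Formula (1) involves no sample, feature space or hypothesis class.

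The *decoupled copy* $U_0$ of $U$ is drawn from the law of $U$ given $V$, independently of $A$ given $V$. Thus $\mathbf L(U_0)\in\mathcal Z(V)$.

**Lemma 1.** *Let $\Delta_a$ be the total variation distance between the laws of $U$ and $U_0$ given $A=a$. Then*
$$\sum_a p_a\Delta_a^2\le \tfrac12 I(A;U\mid V).\tag{2}$$
*Moreover $\rho(0)=0$, and for $0\le\alpha'\le\alpha$,*
$$0\le\rho(\alpha)-\rho(\alpha')\le K\sqrt{2/p_{\min}}\,\big(\sqrt\alpha-\sqrt{\alpha'}\big).\tag{3}$$

*Proof.* We have $I(A;U\mid V)=\mathrm{KL}(P_{AVU}\|P_{AVU_0})$. Discarding $V$ and applying Pinsker's inequality in each cell gives (2).

Zero information means that $U$ is a post-processing of $V$, so $\rho(0)=0$. Monotonicity is clear.

Now let $\alpha>0$ and $I(A;U\mid V)\le\alpha$. Replace $U$ by $U_0$ with probability $1-\alpha'/\alpha$. By convexity, the information falls to at most $\alpha'$. By (2), the loss vector moves by at most $(1-\alpha'/\alpha)\sqrt{\alpha/(2p_{\min})}$, which gives (3). □

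### 3.2 One learner for all trade-offs

In this subsection $\mathcal H$ may be infinite, provided that $(h,x)\mapsto h(x)$ is measurable. A distribution $Q$ on $\mathcal H$ is identified with the predictor that draws $h\sim Q$ and returns $h(x)$.

**Theorem 1.** *Fix a prior $\Pi$ on $\mathcal H$ and $\delta\in(0,1)$, and let $\beta=\log(48d/\delta)+d\log(2n^3+1)$. There is a procedure, independent of $\Psi$, that turns the sample into finitely many predictors together with estimates of their loss vectors. Let $\hat q_\Psi$ be a mixture of these predictors minimising the estimated trade-off.*

*For every $D$ with cell probabilities $p$, with probability at least $1-\delta$,*
$$\mathcal L_D(\hat q_\Psi)\le\mathcal L_D(Q)+\rho\Big(\frac{\mathrm{KL}(Q\|\Pi)}n\Big)+33K\sqrt{\frac{\beta}{np_{\min}}}$$
*simultaneously for all Lipschitz $\Psi$, each with its own $K$ and $\rho$, and all $Q$ with $\mathrm{KL}(Q\|\Pi)<\infty$.*

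The proof is in Appendix A.1. The procedure forecasts the cell of each training point from the preceding points. It chooses its forecasts so that a certain family of bets against them cannot make much profit.

Several ingredients are borrowed. The forecasting method is defensive forecasting (Levin, 1976; Vovk et al., 2005; Chernov et al., 2010). Comparing predictors in a world simulated by the forecaster follows Hu et al. (2023), and testing calibration only against best responses follows Okoroafor et al. (2025). The change of measure is the usual PAC-Bayes step (McAllester, 1999).

The sharp constant comes from the choice of bets. We build them from the optimality conditions of a rate-distortion problem (Csiszár, 1974), which are also those of a log-optimal portfolio (Cover & Thomas, 2006). A bound on their profit then dualises into the constraint in (1), with no loss of a multiplicative factor.

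### 3.3 The minimax risk

**Theorem 2.** *In both the blind and the aware setting, for every $K$-Lipschitz $\Psi$, every $n\ge3$ and every $N\ge1$,*
$$\Big|\mathcal R_n(N)-\rho\Big(\frac{\log N}n\Big)\Big|\le100\,K\sqrt{\frac d{np_{\min}}}\,\log n.$$
*The lower bound remains valid if the learner knows the distribution of $(x,\sigma(a))$.*

The proof is in Appendix A.2. It hides one informative hypothesis among $N-1$ decoupled copies. An orthogonality argument, as in statistical query lower bounds (Blum et al., 1994), shows that any predictor can benefit from only a short list of them. A strong converse in the style of Wolfowitz (1957) shows that the informative hypothesis is rarely on that list.

Fix $\Psi$ and $p$. If $\log N/n\to\alpha$, then $\mathcal R_n(N)\to\rho(\alpha)$. The theorem is also informative when $\log N/n\to0$, because the remainder is $o(\sqrt{\log N/n})$ as soon as $\log N/\log^2n\to\infty$.

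## 4 Practical consequences: the price of fairness in samples

### 4.1 Exact sample multipliers

We now evaluate (1) for the penalties of Section 2.2, in the regime
$$n\to\infty,\qquad \log^2 n=o(\log N),\qquad \log N=o(n),\tag{4}$$
with the objective and the proportions held fixed. Let $\pi_s$ be the proportion of category $s$, and put
$$W=\max_{c\in\mathcal P}\sum_s \frac{c_s^2}{\pi_s}.$$

**Theorem 3.** *Let $C\ge2$, and suppose that labels are balanced in each category: $p_{s,+}=p_{s,-}=\pi_s/2$. Let $\Psi$ be the misclassification rate plus $\lambda\phi$, with $\lambda\ge0$. Define $\mathsf M$ by the following table.*

| Penalty | Blind | Aware |
|---|---|---|
| $\phi_{\rm DP}$ | $1+\lambda^2W$ | $1$ |
| $\phi_{\rm EO}$ | $1+4\lambda^2W$ | $\max\{\sum_s\omega_s^2/\pi_s:\ \omega\in\pi+2\lambda\mathcal P,\ \omega\ge0\}$ |

*Then $\rho(\alpha)\le\sqrt{\mathsf M\alpha/2}$ for all $\alpha$, and $\rho(\alpha)\sim\sqrt{\mathsf M\alpha/2}$ as $\alpha\to0$. Consequently, under (4),*
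$$\mathcal R_n(N)\sim\sqrt{\frac{\mathsf M\log N}{2n}}.$$
*The aware value for $\phi_{\rm EO}$ equals the blind value when $2\lambda(C-1)\le\pi_{\min}$. It equals $1/\pi_{\min}$ when $\lambda\ge1/2$.*

The proof is in Appendix A.3. At $\lambda=0$ we recover the classical constant of prediction with expert advice. Hence $\mathsf M$ is the factor by which the penalty multiplies the sample size needed for a given excess risk.

### 4.2 Comparison with $Z_S$

Consider equalized odds with $C$ equal categories, balanced labels and $\lambda\ge1/2$. On a finite class, the fairness term in the bound of Anonymous (n.d.) is of order $\lambda CZ_S\sqrt{\log N/n}$, where $Z_S\approx(2C)^{3/2}$. This corresponds to a multiplier of order $\lambda^2C^5$.

The true blind multiplier is $1+\frac43\lambda^2C^2(C^2-1)$. It is a lower bound for every learner that returns a member of $\mathcal H$ or a mixture of members, including the empirical minimiser. The aware multiplier is only $C$. Post-processing by category, in the spirit of Hardt et al. (2016), therefore removes $\lambda$ from the leading term. The remainder in Theorem 2 still depends on $\lambda$.

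**Remark 2.** The supremum over $V$ in (1) is essential. In the blind examples, a constant $V$ gives a gap of at most $\sqrt{\alpha/2}$: a fair coin has value $1/2$, and (2) shows that $U$ has error at least $1/2-\sqrt{\alpha/2}$. The whole price of fairness therefore comes from informative summaries.

## 5 Asymptotic regime

We next connect $\rho$ with the limiting variance of a fixed predictor. Suppose that $\Psi$ is continuously differentiable on $[0,1]^d$. Define $T(a,u)\in\mathbb R^d$ by
$$T_j(a,u)=\frac{\ell_j(u)\,\mathbf 1\{a=a(j)\}}{p_a},\qquad\text{so that}\qquad \mathbf L(U)=\mathbb E\,T(A,U).$$
For a summary $V$ and a post-processing $U_0$ of $V$, put
$$f=\langle\nabla\Psi(\mathbf L(U_0)),T(A,U_0)\rangle,\qquad \tilde f=f-\mathbb E[f\mid A,V]-\mathbb E[f\mid U_0,V]+\mathbb E[f\mid V].$$
Let $\mathbb V_*$ be the largest variance of $\tilde f$ among nearly optimal post-processings:
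$$\mathbb V_*=\lim_{\xi\downarrow0}\ \sup\Big\{\mathbb E\tilde f^2:\ (V,U_0)\text{ with }\Psi(\mathbf L(U_0))\le\min_{\mathcal Z(V)}\Psi+\xi\Big\}.$$

**Theorem 4.** *If $\Psi$ is continuously differentiable, then $\rho(\alpha)=\sqrt{2\mathbb V_*\alpha}+o(\sqrt\alpha)$ as $\alpha\to0$. Consequently, under (4),*
$$\sqrt{\frac n{\log N}}\ \mathcal R_n(N)\longrightarrow\sqrt{2\mathbb V_*}.$$

The proof is in Appendix A.4. For the objective of Remark 1, $f=\ell^0+\lambda K_a\ell^\pm/p_a$ on cell $a$, where $K_a$ is the corresponding partial derivative of $\phi$. The within-cell part of the limiting variance in Anonymous (n.d., Theorem 2) is exactly $\mathbb E\,\mathrm{Var}(f\mid A)$.

Optimal learning modifies this variance in two ways. Only the interaction between the cell and the prediction, given $V$, contributes; since $\tilde f$ is an orthogonal projection of $f-\mathbb E[f\mid A]$, this can only reduce the variance. In addition, only predictors that are nearly optimal for their summary count.

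## 6 Numerical illustration

For two categories with balanced labels and $\pi_1\ge\pi_2$, we have $W=1/(\pi_1\pi_2)$. The aware multiplier for equalized odds is then $1+\min(2\lambda,\pi_1)^2W$. The table evaluates Theorem 3 for a 10% minority. Its entries are values of the formulas, not simulations.

| $\lambda$ | DP, blind | DP, aware | EO, blind | EO, aware |
|---|---|---|---|---|
| 0.05 | 1.03 | 1 | 1.11 | 1.11 |
| 0.25 | 1.69 | 1 | 3.78 | 3.78 |
| 1 | 12.1 | 1 | 45.4 | 10 |
| 5 | 279 | 1 | 1112 | 10 |

Under a mild equalized odds penalty, seeing the attribute has no first-order value. At $\lambda=5$, it saves a factor of more than one hundred.

## 7 Conclusion

In the setting of Section 2, the worst-case difficulty of a fairness trade-off over finite classes is described by one function, $\rho$, up to a remainder that does not depend on the class. A single training procedure attains it for every penalty and every weight.

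The results have limits. The learner uses a grid of size $n^{O(d)}$ and solves fixed-point problems, so we make no claim of computational efficiency. The remainder can dominate when $\log N$ is small relative to the number of categories. For infinite classes we prove the PAC-Bayes bound, but no sharp constant in terms of VC dimension. Hard constraints and ratios with vanishing denominators are not Lipschitz and are not covered.

## References

A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford and H. Wallach. A reductions approach to fair classification. *ICML*, 2018.

C. Aliprantis and K. Border. *Infinite Dimensional Analysis*, 3rd edition. Springer, 2006.

Anonymous. On learning with fairness trade-offs. Manuscript under double-blind review, n.d.

A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.

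S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

N. Cesa-Bianchi, Y. Freund, D. Haussler, D. Helmbold, R. Schapire and M. Warmuth. How to use expert advice. *Journal of the ACM*, 1997.

A. Chernov, Y. Kalnishkan, F. Zhdanov and V. Vovk. Supermartingales in prediction with expert advice. *Theoretical Computer Science*, 2010.

T. Cover and J. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

I. Csiszár. On an extremum problem of information theory. *Studia Scientiarum Mathematicarum Hungarica*, 1974.

M. Donini, L. Oneto, S. Ben-David, J. Shawe-Taylor and M. Pontil. Empirical risk minimization under fairness constraints. *NeurIPS*, 2018.

P. Gopalan, A. Kalai, O. Reingold, V. Sharan and U. Wieder. Omnipredictors. *ITCS*, 2022.

R. Gray. Conditional rate-distortion theory. Technical report, Stanford University, 1972.

M. Hardt, E. Price and N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.

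X. Hou and L. Zhang. Finite-sample and distribution-free fair classification: optimal trade-off between excess risk and fairness, and the cost of group-blindness. arXiv:2410.16477, 2024.

L. Hu, I. Livni-Navon, O. Reingold and C. Yang. Omnipredictors for constrained optimization. *ICML*, 2023.

A. Kontorovich and I. Pinelis. Exact lower bounds for the agnostic probably-approximately-correct (PAC) machine learning model. *Annals of Statistics*, 2019.

L. Levin. Uniform tests of randomness. *Soviet Mathematics Doklady*, 1976.

M. E. Mathiasen, J. Qian and N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

D. McAllester. PAC-Bayesian model averaging. *COLT*, 1999.

G. Noarov and A. Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.

P. Okoroafor, R. Kleinberg and M. P. Kim. Near-optimal algorithms for omniprediction. arXiv:2501.17205, 2025.

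V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. *AISTATS*, 2005.

J. Wolfowitz. The coding of messages subject to chance errors. *Illinois Journal of Mathematics*, 1957.

B. Woodworth, S. Gunasekar, M. Ohannessian and N. Srebro. Learning non-discriminatory predictors. *COLT*, 2017.

## A Proofs

We use three standard facts.

- **(F1)** For bounded $g$, $\ \mathbb E_Pg\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^g$.
- **(F2)** For a fixed law of $(A,V)$, the information $I(A;U\mid V)$ is convex and continuous in the channel $P_{U|A,V}$. For every kernel $r$, it is at most $\mathbb E\,\mathrm{KL}\big(P_{U|A,V}\,\|\,r(\cdot\mid V)\big)$.
- **(F3)** If $Y_t\le\tau$ are independent and $\sum_t\mathbb EY_t^2\le\nu$, then $\sum_t(Y_t-\mathbb EY_t)\le\sqrt{2\nu l}+\tau l/3$ with probability at least $1-e^{-l}$ (Boucheron et al., 2013, Theorem 2.10).

The map $T$ is defined in Section 5. Its definition does not require $\Psi$ to be differentiable.

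### A.1 Proof of Theorem 1

Put $J=(2n^3+1)^d$, so that $\beta=\log(48dJ/\delta)$, and put $\epsilon=\sqrt{\beta/(np_{\min})}$. If $\epsilon>1/10$, any output satisfies the claim, because $\Psi$ varies by at most $K$ and $\rho\ge0$. Assume therefore that $\epsilon\le1/10$. Then
$$2/n\le d/n\le\beta/n\le\epsilon/10.\tag{5}$$

Let $\mathcal W=\{w\in n^{-2}\mathbb Z^d:\|w\|_1\le n\}$, which has at most $J$ points. Rounding towards zero sends any $w$ with $\|w\|_1\le n$ into $\mathcal W$. It moves $w$ by at most $d/n^2\le1/n$ in $\ell_1$ and does not increase its norm.

**Step 1: forecasts and tests.** A *block* $\mathcal B$ is a level set of $\sigma$. A *forecast on $\mathcal B$* is a probability vector $v$ supported on $\mathcal B$, with $v_a\ge1/(n|\mathcal B|)$ for $a\in\mathcal B$. For $w\in\mathcal W$ and such a $v$, define:

- $b^w(v)$, the maximiser of $\sum_{a\in\mathcal B}v_a\log b_a$ over the convex hull of the vectors $(e^{\langle w,T(a,u)\rangle})_{a\in\mathcal B}$, $u\in\mathcal U$;
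- $\kappa^w(v)$, the maximiser of $\sum_{u,a}r_uv_a\langle w,T(a,u)\rangle-\|r\|_2^2$ over probability vectors $r$ on $\mathcal U$.

Both objectives are strictly concave on compact convex sets. The maximisers are therefore unique and continuous in $v$. First-order optimality of $b^w(v)$ gives
$$\sum_{a\in\mathcal B}v_a\,\frac{e^{\langle w,T(a,u)\rangle}}{b^w_a(v)}\le1\qquad\text{for every }u\in\mathcal U.\tag{6}$$
Write $\|w\|_{(a)}=\sum_{j:a(j)=a}|w_j|$. Then $|\log b_a^w(v)|\le\|w\|_{(a)}/p_a$.

A *test* is a pair $(a,g)$ of one of three kinds:

1. $g=1$;
2. $g(v)=p_a\log b_a^w(v)/\|w\|_{(a)}$, set to $0$ if $\|w\|_{(a)}=0$ or if $a$ is outside the block of $v$;
3. $g(v)=\sum_u\kappa^w_u(v)\ell_j(u)$, with $a=a(j)$.

There are at most $3dJ$ tests. Each $g$ is continuous and bounded by $1$ in absolute value.

**Step 2: the procedure.** When the features are $x$, the forecast is $v$ and the realised cell is $a$, a *bet* multiplies its capital by a positive factor. We use two kinds of bet.

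- For each $w\in\mathcal W$ and $h\in\mathcal H$, the factor is $e^{\langle w,T(a,h(x))\rangle}/b_a^w(v)$. These bets share an initial capital of $1/2$, uniformly over $w$ and according to $\Pi$ over $h$.
- For each test $(a',g)$ and each sign, the factor is $1\pm\epsilon g(v)(\mathbf 1\{a=a'\}-v_{a'})$. These bets share an initial capital of $1/2$ equally.

Every factor has mean at most $1$ when $a\sim v$. For the first kind this is (6).

Let $S_{t-1}$ be the total capital before observation $t$. Fix $x$ and a block $\mathcal B$, and let $S(v,a)$ be the total capital that would follow from forecast $v$ and cell $a\in\mathcal B$. It is positive and continuous in $v$, and $\sum_av_aS(v,a)\le S_{t-1}$. The map
$$v\longmapsto\Big(\frac1{n|\mathcal B|}+\Big(1-\frac1n\Big)\frac{v_aS(v,a)}{\sum_{a'}v_{a'}S(v,a')}\Big)_{a\in\mathcal B}$$
sends the forecasts on $\mathcal B$ continuously to themselves. By Brouwer's theorem it has a fixed point. At a fixed point, $S(v,a)\le S_{t-1}/(1-1/n)$ for every $a\in\mathcal B$.

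Let $F_t(x,\sigma)$ be such a fixed point, for the block indexed by $\sigma$. The measurable maximum theorem (Aliprantis & Border, 2006, Theorem 18.19), applied to the distance between $v$ and its image, lets us choose it measurably in $x$ and the past.

We forecast $v_t=F_t(x_t,\sigma(a_t))$ and update the bets. On every sample,
$$S_n\le(1-1/n)^{-n}\le4.\tag{7}$$

For each $w\in\mathcal W$, the procedure returns the predictor
$$q_w(\cdot\mid x,\sigma)=\frac1n\sum_t\kappa^w(F_t(x,\sigma)).$$
Its estimate is the vector
$$\hat{\mathbf L}_w=\frac1n\sum_t\sum_u\kappa^w_u(v_t)T(a_t,u),$$
clipped to $[0,1]^d$. The estimate for a mixture is the same mixture of these clipped vectors.

**Step 3: the good event.** Partition $[0,1]^d$ into $n^d$ cubes of side $1/n$. In each cube containing $\mathbf L_D(Q)$ for some $Q$ of finite divergence, choose one such $Q$ whose divergence is within $1$ of the infimum for that cube. These *representatives* do not depend on the sample.

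Suppose that $Z_t\in[0,1]$ is adapted, with conditional mean $\mu_t\le p_a$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ bounds the conditional mean of $e^{\pm\epsilon(Z_t-\mu_t)}$ by $e^{\epsilon^2p_a}$. Hence
$$\mathbb P\Big(\Big|\frac1n\sum_t(Z_t-\mu_t)\Big|>2\epsilon p_a\Big)\le2e^{-\epsilon^2np_a}\le2e^{-\beta}.$$

Let $\hat p_a$ be the empirical frequency of cell $a$, and let $\hat{\mathbf L}(Q)=\frac1n\sum_t\int T(a_t,h(x_t))\,dQ(h)$. Apply the bound to the cell indicators, and to the summands in each coordinate of $\hat{\mathbf L}_w$ and $\hat{\mathbf L}(Q_0)$, multiplied by $p_{a(j)}$. There are at most $3dJ$ such sequences.

With probability at least $1-\delta$, for all cells $a$, all $w\in\mathcal W$ and all representatives $Q_0$,
$$|\hat p_a-p_a|\le2\epsilon p_a,\qquad\|\hat{\mathbf L}_w-\mathbf L_D(q_w)\|_\infty\le2\epsilon,\qquad\|\hat{\mathbf L}(Q_0)-\mathbf L_D(Q_0)\|_\infty\le2\epsilon.\tag{8}$$
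Fix a sample in this event. The event does not depend on $\Psi$.

**Step 4: a summary built from the forecasts.** By (7), each bet of the second kind grows by a factor of at most $48dJ\le e^\beta$. Put $\bar v_a=\frac1n\sum_tv_{t,a}$. We have $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, and $(\mathbf 1\{a_t=a\}-v_{t,a})^2\le\mathbf 1\{a_t=a\}+v_{t,a}$. Every test therefore satisfies
$$\Big|\frac1n\sum_tg(v_t)\big(\mathbf 1\{a_t=a\}-v_{t,a}\big)\Big|\le\epsilon(p_a+\hat p_a+\bar v_a).$$
Taking $g=1$ and using $\hat p_a\le1.2p_a$ gives $\bar v_a\le1.6p_a$. Consequently,
$$\Big|\frac1{np_a}\sum_tg(v_t)\big(\mathbf 1\{a_t=a\}-v_{t,a}\big)\Big|\le4\epsilon,\qquad|\bar v_a-p_a|\le6\epsilon p_a.\tag{9}$$

On an auxiliary probability space, let $A\sim p$, and let $V\in\{1,\dots,n\}$ satisfy
$$\mathbb P(V=t\mid A=a)=\frac{v_{t,a}}{n\bar v_a}.$$
Each $v_t$ is supported on one block, so $V$ is a summary. By (9), every function $\gamma$ with $|\gamma|\le1$ satisfies
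$$\Big|\mathbb E[\gamma(V)\mid A=a]-\frac1{np_a}\sum_t\gamma(t)v_{t,a}\Big|\le6\epsilon.\tag{10}$$

**Step 5: every competitor is matched with little information.** Fix $Q$, and put $\alpha=\mathrm{KL}(Q\|\Pi)/n$ and $\alpha_+=\alpha+\beta/n$. We claim that some channel $P_{U|A,V}$ satisfies
$$I(A;U\mid V)\le\alpha_+,\qquad\|\mathbf L(U)-\mathbf L_D(Q)\|_\infty\le14\epsilon.\tag{11}$$

If $\alpha\ge\log(2C)$, the information constraint holds for every channel. It then suffices to give $U$, conditionally on $A$, the law of the prediction of $Q$. Assume now that $\alpha<\log(2C)$, and let $Q_0$ be the representative of the cube containing $\mathbf L_D(Q)$.

Fix $w\in\mathcal W$. By (7), the $\Pi$-average growth factor of the bets $(w,h)$ is at most $8J$. Fact (F1) gives
$$\langle w,\hat{\mathbf L}(Q_0)\rangle\le\frac1n\sum_t\log b^w_{a_t}(v_t)+\alpha+\frac{1+\log(8J)}n.\tag{12}$$
Apply (9) and (10) to the tests of the second kind, multiply by $\|w\|_{(a)}$, and sum over $a$. This gives
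$$\frac1n\sum_t\log b^w_{a_t}(v_t)\le\mathbb E\log b_A^w(v_V)+10\epsilon\|w\|_1.\tag{13}$$

Write $b^w_a(v_t)=\sum_ur_{t,u}e^{\langle w,T(a,u)\rangle}$, where $r_t$ is a probability vector. Consider the channel
$$\mathbb P(U=u\mid A=a,V=t)=\frac{r_{t,u}\,e^{\langle w,T(a,u)\rangle}}{b_a^w(v_t)}.$$
By (F2), its information is at most $\langle w,\mathbf L(U)\rangle-\mathbb E\log b_A^w(v_V)$. Therefore
$$\mathbb E\log b_A^w(v_V)\le\Lambda(w):=\max_{P_{U|A,V}}\big\{\langle w,\mathbf L(U)\rangle-I(A;U\mid V)\big\}.\tag{14}$$

Combine (8) with (12)–(14). The function $w\mapsto\Lambda(w)-\langle w,\mathbf L_D(Q_0)\rangle$ is $1$-Lipschitz for $\ell_1$, so rounding extends the resulting inequality to the whole ball at a cost of $1/n$. Since $2+\log(8J)\le\beta$, we obtain
$$\min_{\|w\|_1\le n}\ \max_{P_{U|A,V}}\Big\{\langle w,\mathbf L(U)-\mathbf L_D(Q_0)\rangle+12\epsilon\|w\|_1-I(A;U\mid V)\Big\}\ge-\alpha_+.$$

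The expression in braces is continuous, convex in $w$ and concave in the channel, and both domains are compact and convex. The minimax theorem lets us exchange the two optimisations. Minimising over $w$ then yields a single channel with
$$n\big(\|\mathbf L(U)-\mathbf L_D(Q_0)\|_\infty-12\epsilon\big)_++I(A;U\mid V)\le\alpha_+.$$
By (5), $\alpha_+/n\le\epsilon$. Also $\|\mathbf L_D(Q)-\mathbf L_D(Q_0)\|_\infty\le1/n\le\epsilon$. This proves (11).

**Step 6: mixtures of the returned predictors cover $\mathcal Z(V)$.** Let $z\in\mathcal Z(V)$ come from the rule that predicts with law $r_t$ when $V=t$. By (10), $z$ is within $6\epsilon$ of
$$\tilde z=\frac1n\sum_{t,a,u}v_{t,a}r_{t,u}T(a,u).$$
Let $\tilde z_w$ be the same expression with $r_t=\kappa^w(v_t)$. The definition of $\kappa^w$ gives $\langle w,\tilde z\rangle\le\langle w,\tilde z_w\rangle+1$. By (9) for tests of the third kind, and by (8), $\tilde z_w$ is within $6\epsilon$ of $\mathbf L_D(q_w)$. Hence
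$$\langle w,z-\mathbf L_D(q_w)\rangle\le1+12\epsilon\|w\|_1\qquad(w\in\mathcal W).$$

After rounding, every $w'$ with $\|w'\|_1=n$ satisfies
$$\langle w',z\rangle\le\max_{w\in\mathcal W}\langle w',\mathbf L_D(q_w)\rangle+2+12\epsilon n.$$
By the separation theorem, $z$ lies within $12\epsilon+2/n\le13\epsilon$, in supremum norm, of the convex hull of the vectors $\mathbf L_D(q_w)$.

**Step 7: conclusion.** By (8), the estimate for every mixture is within $2\epsilon$ of its true loss vector. Step 6 and then (11) give
$$\mathcal L_D(\hat q_\Psi)\le\min_{\mathcal Z(V)}\Psi+17K\epsilon\le\Psi(\mathbf L(U))+\rho(\alpha_+)+17K\epsilon\le\mathcal L_D(Q)+\rho(\alpha_+)+31K\epsilon.$$
Finally, (3) gives $\rho(\alpha_+)\le\rho(\alpha)+\sqrt2K\epsilon$. □

### A.2 Proof of Theorem 2

Write $\alpha=\log N/n$ and $l=\log n\ge1$.

**Step 1: the upper bound and two easy cases.** Apply Theorem 1 with the uniform prior, a point mass $Q$ and $\delta=1/n$. Then $\beta\le7dl$, and the exceptional event contributes at most $K/n$ to the expectation. This proves the upper bound.

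Next, $\mathcal R_n(N)\ge0$. To see this, take a summary $V$ and an optimal post-processing $U$ of it, and set $x=(V,U)$ and $h(x)=U$. Every predictor then has its loss vector in $\mathcal Z(V)$.

Since $\rho\le K$, the lower bound follows if $d/p_{\min}>n$. By (3), it also follows if $\sqrt{\log N}\le3l$. We assume that neither holds, and define $\alpha_->0$ by
$$\sqrt{n\alpha_-}=\sqrt{\log N}-3l.$$

**Step 2: the hard instance.** Fix a summary $V$ and a variable $U$ with $I(A;U\mid V)\le\alpha_-$. Write $P$ for the law of $(A,V,U)$. Let
$$x=(V,U_1,\dots,U_N),\qquad h_i(x)=U_i,$$
where the $U_i$ are independent given $V$, each with law $P_{U|V}$.

For $1\le i\le N$, define $D_i$ by drawing the cell from $P(\cdot\mid V,U_i)$. Define $D_0$ by drawing it from $P(\cdot\mid V)$. All these distributions have cell probabilities $p$ and the same law of $(x,\sigma(a))$. Moreover $\mathbf L_{D_i}(h_i)=\mathbf L(U)$, and $\mathbf L_{D_0}(q)\in\mathcal Z(V)$ for every predictor $q$.

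**Step 3: a predictor benefits from few indices.** Fix a predictor $q$ and a coordinate $j$, and put $a=a(j)$. Let $g(x)\in[0,1]$ be the mean of $\ell_j$ under $q$ at $x$. This is well defined because $V$ determines $\sigma$. The $j$-th coordinate of $\mathbf L_{D_i}(q)-\mathbf L_{D_0}(q)$ equals
$$\frac{\mathbb E[g\psi_i]}{p_a},\qquad\text{where }\psi_i=P(a\mid V,U_i)-P(a\mid V).$$

Given $V$, the $\psi_i$ are independent and centred, so they are orthogonal. They also satisfy $\mathbb E\psi_i^2\le p_a$. Bessel's inequality gives $\sum_i(\mathbb E[g\psi_i]/p_a)^2\le1/p_a$. Hence the list
$$\mathcal I(q)=\big\{i:\ \|\mathbf L_{D_i}(q)-\mathbf L_{D_0}(q)\|_\infty>1/n\big\}$$
has at most $n^2d/p_{\min}\le n^3$ elements.

**Step 4: the likelihood ratio is rarely large.** Under $D_i^n$, the variable $\log(dD_i^n/dD_0^n)$ is a sum of $n$ independent copies of
$$\imath=\log\frac{P(A\mid V,U)}{P(A\mid V)}.$$
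We have $\mathbb Ee^\imath\le\mathbb E[1/P(A\mid V)]\le2C\le n$. Put $\tau=3l$. With probability at least $1-1/n$, no copy exceeds $\tau$.

Let $\varphi(z)=z\log z-z+1$. We use the inequality
$$z\log^2z\le\big(2+(\log z)_+\big)\varphi(z).$$
For $z\le1$, it holds because $2\varphi(z)-z\log^2z$ has derivative $-\log^2z$ and vanishes at $1$. For $z=e^t\ge1$, it reduces to $(t-2)e^t+t+2\ge0$. This function and its derivative vanish at $0$, and its second derivative is $te^t\ge0$.

Since $t^2/(2+t)$ increases for $t\ge0$, it follows that $z\min(\log z,\tau)^2\le(2+\tau)\varphi(z)$. Evaluate this at the likelihood ratio and integrate under the decoupled law. For $Y=\min(\imath,\tau)$, we get
$$\mathbb EY\le\alpha_-,\qquad\mathbb EY^2\le(2+\tau)\alpha_-\le6l\alpha_-.$$
By (F3), with probability at least $1-2/n$, the log-likelihood ratio is at most
$$\Gamma=n\alpha_-+4l\sqrt{n\alpha_-}+l^2\le\log N-8l.$$

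**Step 5: conclusion.** For any learner, possibly randomised, a change of measure gives
$$\frac1N\sum_iD_i^n\big(i\in\mathcal I(\hat q)\big)\le\frac2n+\frac{e^\Gamma}N\,\mathbb E_{D_0^n}|\mathcal I(\hat q)|\le\frac2n+n^{-5}\le\frac3n.$$

If $i\notin\mathcal I(\hat q)$, then $\mathcal L_{D_i}(\hat q)\ge\min_{\mathcal Z(V)}\Psi-K/n$. In every case, $\mathcal L_{D_i}(\hat q)\ge\min_{\mathcal Z(V)}\Psi-K$. The expected excess risk, averaged over $i$, is therefore at least the gap of $(A,V,U)$ minus $4K/n$.

Taking the supremum over triples and using (3),
$$\mathcal R_n(N)\ge\rho(\alpha_-)-\frac{4K}n\ge\rho(\alpha)-\frac{3\sqrt2\,Kl}{\sqrt{np_{\min}}}-\frac{4K}n.$$
This implies the stated bound. □

### A.3 Proof of Theorem 3

The misclassification rate equals $\frac12-\sum_ap_ay\theta_a$. Write $Y$ for the label in $A$.

In each upper bound, we take a triple with $I(A;U\mid V)\le\alpha$ and put $\theta=\mathbf L(U)$ and $\theta'=\mathbf L(U_0)$. By (2),
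$$\sum_ap_a(\theta_a-\theta_a')^2\le\alpha/2.\tag{15}$$

In each lower bound, we construct, for small $t>0$, a triple with gap at least $t\mathsf M$ and information at most $2t^2\mathsf M(1+o(1))$. This gives $\rho(\alpha)\ge(1-o(1))\sqrt{\mathsf M\alpha/2}$.

**Step 1: the blind setting.** We can write $\Psi(\theta)=\frac12+\max_f\sum_ap_af_a\theta_a$, where $f$ ranges over
$$f_{s,y}=-y+\frac{\lambda c_s}{\pi_s}\quad\text{(DP)},\qquad f_{s,y}=-y+\frac{2\lambda c_s^y}{\pi_s}\quad\text{(EO)},$$
with $c,c^+,c^-\in\mathcal P$. Every such $f$ satisfies $\mathbb E[f_A\mid Y]=-Y$. Hence $\mathbb Ef_A=0$, $\mathbb E[Yf_A]=-1$ and $\max_f\mathbb Ef_A^2=\mathsf M$.

The gap is at most $\Psi(\theta')-\Psi(\theta)$. By Cauchy–Schwarz and (15), this is at most $\sqrt{\mathsf M\alpha/2}$.

For the lower bound, choose $f$ with $\mathbb Ef_A^2=\mathsf M$. Put $k_a=f_a+\mathsf My$, so that $\mathbb E[f_Ak_A]=0$, and put $\zeta=1/(1+\|k\|_\infty)$. Let $V\in\{-1,+1\}$ and $U$ satisfy
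$$\mathbb E[V\mid A=a]=\zeta k_a,\qquad\mathbb P(U=1\mid A=a,V)=\tfrac12-tf_a+tV/\zeta.$$

Every point of $\mathcal Z(V)$ is a linear combination of the constant vector and $k$. Both are orthogonal to $f$ under $p$, so $\Psi\ge\frac12$ on $\mathcal Z(V)$. The rates of $U$ are $\frac12+t\mathsf My$, which gives zero penalty and error $\frac12-t\mathsf M$. Finally, (F2) with $r(1\mid V)=\frac12+tV/\zeta$ bounds the information by $2t^2\mathsf M(1+o(1))$.

**Step 2: aware demographic parity.** Here $V$ determines $s$. The variables $U$ and $U_0$ therefore have the same law in each category, and so the same penalty. By (15), their errors differ by at most $\sqrt{\alpha/2}$.

For the lower bound, take $V=s$ and $\mathbb P(U=1\mid s,y)=\frac12+ty$. The gap is $t$, and the information is $2t^2(1+o(1))$.

**Step 3: aware equalized odds, upper bound.** Write $\theta_{s,\pm}=\mu_s\pm\eta_s$. Then
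$$\Psi(\theta)=\frac12-\langle\pi,\eta\rangle+2\lambda\sum_{s<s'}\max\big(|\mu_s-\mu_{s'}|,|\eta_s-\eta_{s'}|\big).\tag{16}$$
As in Step 2, $\theta'_{s,\pm}=\mu_s\pm\eta_s'$ with the same $\mu$. By (15), the numbers $e_s=|\eta_s-\eta'_s|$ satisfy $\sum_s\pi_se_s^2\le\alpha/2$.

For any thresholds $\tau_s\ge e_s$, put $\eta_s''=\operatorname{sign}(\eta_s)(|\eta_s|-\tau_s)_+$. This number lies between $0$ and $\eta_s'$. The vector with coordinates $\mu_s\pm\eta_s''$ thus belongs to $\mathcal Z(V)$: in category $s$, mix $U_0$ with a coin of bias $\mu_s$.

We also have
$$|\eta''_s-\eta_s|\le\tau_s,\qquad|\eta''_s-\eta''_{s'}|\le|\eta_s-\eta_{s'}|+|\tau_s-\tau_{s'}|.$$
Put $\Omega=\pi+2\lambda\mathcal P$. By (16), the gap is at most $\langle\pi,\tau\rangle+2\lambda G(\tau)=\max_{\omega\in\Omega}\langle\omega,\tau\rangle$. Linear programming duality and Cauchy–Schwarz give
$$\inf_{\tau\ge e}\max_{\omega\in\Omega}\langle\omega,\tau\rangle=\max_{\omega\in\Omega,\ \omega\ge0}\langle\omega,e\rangle\le\sqrt{\mathsf M\alpha/2}.$$

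**Step 4: aware equalized odds, lower bound.** Let $\omega$ attain $\mathsf M$, and note that $\sum_s\omega_s=1$. Put
$$\bar\eta=t\max_s\frac{\omega_s}{\pi_s},\qquad\eta_s'=\bar\eta-\frac{t\omega_s}{\pi_s}\ge0.$$
Let $V$ always reveal $s$. With probability $2\eta_s'$, independently of $y$, let it also reveal $y$. When $y$ is revealed, set $U=y$. Otherwise, set $U=1$ with probability
$$\frac12+\frac{y\,t\omega_s}{\pi_s(1-2\eta_s')}.$$

The rates of $U$ are $\frac12+y\bar\eta$, so its value is $\frac12-\bar\eta$. Its information is $2t^2\mathsf M(1+o(1))$.

Every point of $\mathcal Z(V)$ has $\eta_s\le\eta_s'$. Since $\pi-\omega\in2\lambda\mathcal P$ and $\omega\ge0$, formula (16) gives
$$\Psi\ge\tfrac12-\langle\omega,\eta\rangle\ge\tfrac12-\langle\omega,\eta'\rangle=\tfrac12-\bar\eta+t\mathsf M$$
on $\mathcal Z(V)$. The gap is therefore at least $t\mathsf M$.

**Step 5: the remaining claims.** If $2\lambda(C-1)\le\pi_{\min}$, every point of $\Omega$ is non-negative, and the maximum equals $1+4\lambda^2W$.

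Now let $s_0$ be a smallest category, with unit vector $\mathbf e_{s_0}$. For all $z$,
$$\langle\mathbf e_{s_0}-\pi,z\rangle=\sum_s\pi_s(z_{s_0}-z_s)\le G(z).$$
Thus $\mathbf e_{s_0}\in\Omega$ when $\lambda\ge1/2$. This vector maximises $\sum_s\omega_s^2/\pi_s$ over the whole simplex, with value $1/\pi_{\min}$.

The statement on $\mathcal R_n(N)$ follows from Theorem 2. □

### A.4 Proof of Theorem 4

The functions $\tilde f$ are uniformly bounded and $\nabla\Psi$ is uniformly continuous, so the error terms below are uniform over triples. By conditional independence, $\tilde f$ has mean zero given $(A,V)$ and given $(U_0,V)$. Fix $c>\mathbb V_*$ and put $t=\sqrt{2\alpha/c}$.

**Step 1: upper bound.** Since $\rho\ge0$, it suffices to consider triples with information at most $\alpha$ and non-negative gap. Let $P$ be the law of such a triple, and let $P_0$ be the decoupled law.

By (2), $\|\mathbf L(U)-\mathbf L(U_0)\|_\infty=O(\sqrt\alpha)$. Because the gap is non-negative, $U_0$ is within $O(\sqrt\alpha)$ of optimal for $V$. Hence $\mathbb E_{P_0}\tilde f^2\le c$ for small $\alpha$.

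The laws $P$ and $P_0$ share their $(A,V)$ and $(U,V)$ marginals. Therefore
$$\Psi(\mathbf L(U_0))-\Psi(\mathbf L(U))=-\mathbb E_P\tilde f+o(\sqrt\alpha).$$
The left side bounds the gap. By (F1),
$$-\mathbb E_P\tilde f\le\frac{\alpha+\log\mathbb E_{P_0}e^{-t\tilde f}}t\le\frac\alpha t+\frac{ct}2+O(t^2)=\sqrt{2c\alpha}+O(\alpha).$$

**Step 2: lower bound.** Choose a sequence of pairs $(V,U_0)$ whose suboptimality tends to $0$ and for which $\mathbb E\tilde f^2\to\mathbb V_*$. For each pair, with law $P_0$, define the law of $(A,V,U)$ by
$$dP=(1-t\tilde f)\,dP_0.$$
For small $t$, this is a probability law with the same $(A,V)$ and $(U,V)$ marginals as $P_0$. Thus
$$I(A;U\mid V)=\tfrac12t^2\,\mathbb E_{P_0}\tilde f^2+O(t^3),\qquad\Psi(\mathbf L(U))=\Psi(\mathbf L(U_0))-t\,\mathbb E_{P_0}\tilde f^2+o(t).$$

For small $\alpha$, the information is at most $\alpha$ far enough along the sequence. Passing to the limit along the sequence gives
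$$\rho(\alpha)\ge\mathbb V_*\sqrt{2\alpha/c}-o(\sqrt\alpha).$$

Letting $c\downarrow\mathbb V_*$ in both steps proves the expansion of $\rho$. The statement on $\mathcal R_n(N)$ follows from Theorem 2. □
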